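\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\sP}{\mathsf{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cu}{C^{\mathrm{u}}_{\Delta}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the High-Resolution Capacity of the Dither-Quantized Gaussian Channel and the Price of the Dither}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the Gaussian channel of input power $\sP$ and noise variance $\sigma^2$, followed by an infinite-level uniform quantizer whose step size $\Delta$ tends to zero at a fixed signal-to-noise ratio (SNR). For a dithered quantizer and no peak-power constraint, it is shown that capacity falls short of the maximum-entropy upper bound by $\exp(-(4\pi^2\kappa+o(1))(\sP+\sigma^2)/\Delta^2)$, and $\kappa$ is determined at every SNR. It equals one above a critical SNR of about $0.691$ and is strictly smaller below it. The capacity lost by dithering a quantizer that has a threshold at the origin is then evaluated in two regimes. Without a peak-power constraint and for $\sP>\sigma^2$, the loss is asymptotic to $\frac{2\sP}{\sP+\sigma^2}e^{-2\pi^2\sigma^2/\Delta^2}$. For a peak-to-average-power ratio $1\le\sK<3$ and a sufficiently small SNR, its exponent is only of order $1/\Delta$. In this regime the loss is eventually positive if $\sK<2$, but changes sign infinitely often if $\sK\ge2$. Thus, dithering can increase capacity at arbitrarily high resolutions.
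\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider the discrete-time Gaussian channel followed by an infinite-level uniform quantizer of small step size $\Delta$. We ask how large its capacity is when the quantizer is dithered, and how much capacity the dither costs.

The capacity of a channel with quantized output depends in an intricate way on where the thresholds lie relative to the input constellation \cite{singh}, \cite{kochlapidoth}. A uniform dither known to the receiver removes this dependence, because it turns the quantizer into a source of independent uniform noise \cite{zamirfeder}. Koch \cite{koch} analyzed the resulting \emph{dither-quantized Gaussian channel}. He proved that its capacity vanishes as $\Delta\to\infty$ and approaches the unquantized capacity as $\Delta\downarrow0$, and he determined its slope at zero power. He concluded that the dithered model is a poor guide to undithered receivers at low resolution, and suggested that it is a good one at high resolution. His high-resolution theorem gives no rate of convergence, so it does not say how good.

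Two recent works are closest to ours. Atrsaei, Sarkiss, and Wigger \cite{atrsaei} bounded the capacity of the dithered channel from above by the classical maximum-entropy argument \cite{shannon}, \cite{ihara}, and from below by the entropy power inequality and by numerically optimized constellations. They observed that these bounds are close at moderate signal-to-noise ratio (SNR). Without a peak constraint, their analytic lower bound is at most the rate of a Gaussian input, which stays at least a constant times $\Delta^8$ below the upper bound (see Section~\ref{sec:model}). Zhang \cite{zhang} found the exact average-power-limited capacity when the noise is purely uniform, starting from the observation that the output is then uniform modulo $\Delta$. With Gaussian noise present, his result gives an upper bound, obtained by treating the sum of input and Gaussian noise as if it could be chosen freely.

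We first determine, at every SNR and without a peak constraint, the exponent of the gap between capacity and the maximum-entropy bound. Above a critical SNR, uniformity modulo $\Delta$ accounts for the whole gap to leading order. Below it, the gap is exponentially larger, because the output densities that this constraint alone would allow cannot be produced by a nonnegative input law. We then compare the dithered and the undithered channel. We find the exact asymptotics of the difference of their capacities without a peak constraint above 0~dB, and for peak-to-average-power ratios below three at low SNR. The second case contains examples in which the dither helps.

Several tools are borrowed. Orthogonal polynomials were used to study how well a constrained input can imitate a Gaussian one by Wu and Verd\'u \cite{wuverdu} and by Ma, Wu, and Yang \cite{mawuyang}, whose constraint is the number of mass points. We recover the input from its sum with uniform noise by the formula in \cite[Lemma~5]{zhang}. Poisson summation is standard in the analysis of quantization errors \cite{sripad}, and contour shifts are standard in the analysis of the trapezoidal rule \cite{trefethen}.

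Section~\ref{sec:model} describes the two channels. Section~\ref{sec:capacity} states and proves the result on the dithered capacity, and Section~\ref{sec:price} does the same for the price of the dither. Section~\ref{sec:conclusion} discusses the results. Three computations are deferred to the appendices.

\section{Channel Model and Capacity}
\label{sec:model}
Let the input $X$, the noise $N\sim\mathcal N(0,\sigma^2)$, and the dither $U$, uniform on $[-\Delta/2,\Delta/2]$, be independent. The input must satisfy $\E[X^2]\le\sP$ and $|X|\le\sA$, where $\sP,\sigma^2>0$ are fixed. We drop the argument $\sA$ when $\sA=\infty$. Rates are in nats.

The dithered receiver observes $U$ and $\lfloor(X+N+U)/\Delta\rfloor$. By \cite[App.~A]{koch}, its capacity is
\begin{equation}
C_\Delta(\sP,\sA)=\sup I(X;Y),\qquad Y\triangleq X+Z,\quad Z\triangleq N+U,
\end{equation}
where the supremum is over admissible inputs. The undithered receiver observes $\lfloor (X+N)/\Delta\rfloor$ or, equivalently, the midpoint $\hat Y\in\cY\triangleq\Delta(\Z+\frac12)$ of the cell that contains $X+N$. In terms of the probability density functions (pdfs) of $Z$ and $Y$,
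\begin{equation}
\label{eq:undithered}
\Pr(\hat Y=y\mid X=x)=\Delta f_Z(y-x),\qquad \Pr(\hat Y=y)=\Delta f_Y(y),\qquad y\in\cY.
\end{equation}
Its capacity is $\Cu(\sP,\sA)=\sup I(X;\hat Y)$. The \emph{price of the dither} is
\begin{equation}
L_\Delta(\sP,\sA)\triangleq\Cu(\sP,\sA)-C_\Delta(\sP,\sA).
\end{equation}

Let $g_v$ be the $\mathcal N(0,v)$ pdf, let $g\triangleq g_1$, and set
\begin{equation}
\tau\triangleq\frac{2\pi}{\Delta},\qquad s\triangleq\sP+\sigma^2+\frac{\Delta^2}{12},\qquad
\Lambda\triangleq s\tau^2=\frac{4\pi^2(\sP+\sigma^2)}{\Delta^2}+\frac{\pi^2}{3}.
\end{equation}
The maximum-entropy bound and its gap to capacity are
\begin{equation}
\bar C_\Delta\triangleq\tfrac12\log(2\pi es)-h(Z),\qquad G_\Delta\triangleq\bar C_\Delta-C_\Delta(\sP).
\end{equation}
For every admissible input,
\begin{equation}
\label{eq:gap}
\bar C_\Delta-I(X;Y)=D(f_Y\|g_s)+\frac{\sP-\E[X^2]}{2s}.
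\end{equation}
If $X\sim\mathcal N(0,\sP)$, then the characteristic functions of $f_Y$ and $g_s$ differ by order $\Delta^4$ at any fixed nonzero frequency. By Pinsker's inequality, \eqref{eq:gap} is then at least a constant times $\Delta^8$.

Throughout, limits are taken as $\Delta\downarrow0$, and inequalities are asserted for all sufficiently small $\Delta$. The letter $c$ denotes a positive constant that may change from line to line. Neither $c$ nor the constants implied by $\lesssim$, $\asymp$, and $O(\cdot)$ depend on $\Delta$, on the input law, or on running indices. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R)$.

\section{Capacity at High Resolution}
\label{sec:capacity}
In this section there is no peak constraint. We show that $G_\Delta$ is exponentially small in $1/\Delta^2$ and find its exponent.

\subsection{Main Results}
\label{sub:main1}
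For $\alpha>0$, define
\begin{equation}
\label{eq:kappa}
F(\delta)\triangleq\frac{\cosh\delta}{\cosh(\alpha-\delta)},\qquad
\kappa(\alpha)\triangleq\min_{0<\delta\le\alpha/2}\frac{\alpha F(\delta)}{2\delta}.
\end{equation}
Let $\alpha_*\approx1.5434$ solve $\alpha\tanh(\alpha/2)=1$, and let $\gamma_*\triangleq1/(\cosh\alpha_*-1)\approx0.691$.

\begin{theorem}
\label{thm:gap}
Fix $\sP,\sigma^2>0$, let $\sA=\infty$, and put $\alpha_0\triangleq\arcosh(1+\sigma^2/\sP)$. Then
\begin{equation}
\label{eq:exponent}
\lim_{\Delta\downarrow0}\Delta^2\log\frac1{G_\Delta}=4\pi^2(\sP+\sigma^2)\,\kappa(\alpha_0).
\end{equation}
Here $\kappa(\alpha_0)=1$ if $\sP/\sigma^2\ge\gamma_*$, and $0<\kappa(\alpha_0)<1$ otherwise. If $\sP/\sigma^2>\gamma_*$, then moreover
\begin{equation}
\label{eq:sharp}
C_\Delta(\sP)=\bar C_\Delta-\bigl(e^{-\pi^2/3}+o(1)\bigr)e^{-4\pi^2(\sP+\sigma^2)/\Delta^2}.
\end{equation}
\end{theorem}
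\begin{proof}
See Sections~\ref{sub:prelim}--\ref{sub:converse}.
\end{proof}

To evaluate \eqref{eq:kappa}, note that
\begin{equation}
\label{eq:Fprime}
F'(\delta)=\frac{\sinh\alpha}{\cosh^2(\alpha-\delta)},\qquad
\frac{\delta F'(\delta)}{F(\delta)}=\delta\bigl(\tanh\delta+\tanh(\alpha-\delta)\bigr).
\end{equation}
The second expression increases on $(0,\alpha/2]$ from $0$ to $\alpha\tanh(\alpha/2)$. If $\alpha\le\alpha_*$, the minimum is therefore at $\delta=\alpha/2$, and $\kappa(\alpha)=1$. If $\alpha\ge\alpha_*$, it is at the unique $\delta_0\in(0,\alpha/2]$ with $\delta_0F'(\delta_0)=F(\delta_0)$, and
\begin{equation}
\label{eq:kappa2}
\kappa(\alpha)=\tfrac12\alpha F'(\delta_0).
\end{equation}
For $\alpha>\alpha_*$ we have $\delta_0<\alpha/2$ and $\kappa(\alpha)<1$. For example, $\kappa\approx0.50$ at an SNR of $-10$~dB.

\subsection{Proof of Theorem~\ref{thm:gap}: Preliminaries}
\label{sub:prelim}
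Rescale all amplitudes so that $\sP+\Delta^2/12=1$. This changes neither the capacities nor $\Lambda$. Then $s=1+\sigma^2=\cosh\alpha$ for some $\alpha$ that tends to $\alpha_0$. Strict inequalities involving $\alpha$ will be imposed at $\alpha_0$, and they persist by continuity.

Let $W\triangleq X+U$, so that $Y=W+N$. Since $\E[e^{\ii\tau U}]=0$, every input satisfies
\begin{equation}
\label{eq:zero}
\E[\cos\tau W]=\E[\cos\tau Y]=0.
\end{equation}
If $W$ has the pdf $g(1+r)$, then $f_Y=g_s+\sqrt{g_s}\,Tr$, where
\begin{equation}
\label{eq:T}
(Tr)(y)\triangleq\int\frac{g(w)g_{\sigma^2}(y-w)}{\sqrt{g_s(y)}}\,r(w)\dd w
=\sqrt{g_s(y)}\int g_{\sigma^2/s}(w-y/s)\,r(w)\dd w.
\end{equation}
We use the singular value decomposition of $T$ on the unweighted space $L^2(\R)$. Its singular functions are bounded, which will let us control the sign of $1+r$.

Let $H_k$ be the Hermite polynomials that are orthonormal with respect to $g$, and let $\varphi_k\triangleq H_k\sqrt g$. The $\varphi_k$ form an orthonormal basis of $L^2(\R)$, are uniformly bounded, and satisfy $2\varphi_k'=\sqrt k\,\varphi_{k-1}-\sqrt{k+1}\,\varphi_{k+1}$ \cite[Ch.~18]{dlmf}. Define
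\begin{equation}
\beta\triangleq\sqrt{\coth\alpha},\quad
\psi_k(w)\triangleq(2\beta^2)^{1/4}\varphi_k(\sqrt2\beta w),\quad
e_j(w)\triangleq g(w)\cos(j\tau w),\quad
b_k\triangleq e^{\tau^2/2}\langle e_1,\psi_k\rangle.
\end{equation}

\begin{lemma}
\label{lem:hermite}
There are a number $a>0$ and an orthonormal basis $\{\chi_k\}$ of $L^2(\R)$, both depending continuously on $\alpha$ alone, such that the following hold.
\begin{enumerate}
\item[i)] $T\psi_k=ae^{-k\alpha/2}\chi_k$ and $|\chi_k|\lesssim e^{k\alpha/2}\sqrt{g_s}$.
\item[ii)] Uniformly in $j\ge1$ and in $\delta$ from a compact subset of $(-\infty,\alpha_0)$,
\[
\sum_ke^{2k\delta}\langle e_j,\psi_k\rangle^2\asymp e^{j^2\tau^2(sF(\delta)-1)}.
\]
In particular, $\sum_kb_k^2e^{2k\delta}\asymp e^{\Lambda F(\delta)}$.
\item[iii)] $b_k=0$ for odd $k$, and $b_k/b_{k+2}\to0$ for each fixed even $k$. Moreover, $\sum_kb_k^2e^{k\alpha}=(\frac12+o(1))a^2e^\Lambda$.
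\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hermite}.
\end{proof}

\begin{lemma}
\label{lem:input}
Let $r$ be even and continuously differentiable, with $\|r\|_\infty\le\frac12$ and $\|r'\|_\infty\le\Delta/4$. Suppose that $f\triangleq g(1+r)$ satisfies
\begin{equation}
\label{eq:constraints}
\int f(w)\dd w=\int w^2f(w)\dd w=1,\qquad\int f(w)\cos(j\tau w)\dd w=0,\quad j\ge1.
\end{equation}
Then $f$ is the pdf of $X+U$ for some input with $\E[X^2]=\sP$.
\end{lemma}
\begin{proof}
Comparing Fourier coefficients shows that $\Delta\sum_{k\in\Z}f(w+k\Delta)=1$. As in \cite[Lemma~5]{zhang}, put
\[
F_X(x)\triangleq\Delta\sum_{k\ge0}f\bigl(x-(k+\tfrac12)\Delta\bigr)=1-\Delta\sum_{k\ge0}f\bigl(x+(k+\tfrac12)\Delta\bigr).
\]
For $w\ge\Delta/2$ we have $f'(w)=g(w)[r'(w)-w(1+r(w))]\le0$. So the second expression is nondecreasing for $x\ge0$, and by symmetry the first is nondecreasing for $x\le0$. Hence $F_X$ is a distribution function. It satisfies $F_X(w+\Delta/2)-F_X(w-\Delta/2)=\Delta f(w)$, so $X+U$ has the pdf $f$ and $\E[X^2]=1-\Delta^2/12$.
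\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}: Achievability}
\label{sub:direct}
If $\alpha_0<\alpha_*$, take $\delta=\alpha/2$. Otherwise, fix any $\delta\in(0,\delta_0)$. In both cases $\delta\le\alpha/2$, and $\delta F'(\delta)<F(\delta)$ holds in the limit. We construct a function $r$ to which Lemma~\ref{lem:input} applies.

\subsubsection{The cutoff}
Set
\[
k_0\triangleq\tfrac12\Lambda F'(\delta),\quad m\triangleq\lceil k_0+\Lambda^{2/3}\rceil,\quad
S\triangleq\sum_{k\le m}b_k^2e^{k\alpha},\quad\epsilon\triangleq S^{-1/2},\quad\zeta\triangleq\epsilon e^{m\alpha/2}.
\]
Consider the probability distribution on $k$ that is proportional to $b_k^2e^{2k\delta}$. By Lemma~\ref{lem:hermite}~ii) at $\delta\pm\Lambda^{-1/2}$, the means of $\exp(\pm2(k-k_0)/\sqrt\Lambda)$ are bounded. So the probability of $|k-k_0|\le\Lambda^{2/3}$ tends to one. This gives $S\ge\exp(\Lambda F(\delta)+(\alpha-2\delta)m-o(\Lambda))$, that is,
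\[
\zeta^2\le e^{2\delta m-\Lambda F(\delta)+o(\Lambda)}=e^{\Lambda(\delta F'(\delta)-F(\delta)+o(1))}.
\]
We also have $\sum_{k>m}b_k^2\lesssim e^{\Lambda F(\delta)-2\delta m}$ and $\zeta^{-2}\le\sum_kb_k^2\lesssim e^{\tau^2}$. Therefore
\begin{equation}
\label{eq:zeta}
e^{-\tau^2/2}\lesssim\zeta\le e^{-c\tau^2},\qquad\zeta^2\sum_{k>m}b_k^2\le e^{o(\Lambda)}.
\end{equation}

Let $\Pi$ be the orthogonal projection onto the span of $\psi_0,\dots,\psi_m$. By the Cauchy--Schwarz inequality, every $v$ in this span satisfies
\begin{equation}
\label{eq:sup}
\|v\|_\infty+\|v'\|_\infty\lesssim m\|v\|.
\end{equation}
We claim that
\begin{equation}
\label{eq:lowpass}
\|\Pi e_j\|\lesssim e^{-cj^2\tau^2},\qquad j\ge2.
\end{equation}
To see this, we first check that, at the limiting parameter values,
\[
\rho\triangleq\frac{\cosh\alpha}{\cosh(\alpha-\delta)}=\cosh\delta+\sinh\delta\,\tanh(\alpha-\delta)<2.
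\]
This is clear if $\delta\le\log2$. Otherwise, \eqref{eq:Fprime} gives $\tanh(\alpha-\delta)<1/\delta-\tanh\delta$. It also gives $2\delta\tanh\delta<1$, so $\delta<1$. Hence $\rho<1/\cosh\delta+(\sinh\delta)/\delta<0.8+\sinh1<2$.

Since $2m/\tau^2\to\rho^2\tanh\alpha_0$, it follows that $2m\le(1-c)j^2\tau^2\tanh\alpha$ for all $j\ge2$. For $\theta>0$, Lemma~\ref{lem:hermite}~ii) gives $\|\Pi e_j\|^2\lesssim\exp(2m\theta+j^2\tau^2(sF(-\theta)-1))$. As $sF(-\theta)-1=-\theta\tanh\alpha+O(\theta^2)$, a small fixed $\theta$ proves \eqref{eq:lowpass}.

\subsubsection{The constraints with $j\ge2$}
Let $u\triangleq\epsilon\sum_{k\le m}b_ke^{k\alpha}\psi_k$. Then
\begin{equation}
\label{eq:u}
\|u\|\le e^{m\alpha/2},\qquad\|Tu\|=a,\qquad\epsilon e^{\tau^2/2}\langle u,e_1\rangle=1.
\end{equation}
For $x\in\R^3$, consider the even function $r=r_0+r_1$ with
\[
r_0\triangleq\epsilon(x_1u+x_2\psi_0+x_3\psi_2),\qquad r_1\triangleq\sum_{l\ge2}y_l(e_l-\Pi e_l).
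\]
The constraints in \eqref{eq:constraints} with $j\ge2$ read $\sum_{l\ge2}M_{jl}y_l=-e^{-j^2\tau^2/2}-\langle r_0,\Pi e_j\rangle$, where
\[
M_{jl}=\tfrac12\|g\|^2\bigl(e^{-(j-l)^2\tau^2/4}+e^{-(j+l)^2\tau^2/4}\bigr)-\langle\Pi e_j,\Pi e_l\rangle.
\]
Equip sequences with the norm $\sum_ll|y_l|$. By \eqref{eq:lowpass} and $j/l\le1+|j-l|$, the operator norm of $M-\frac12\|g\|^2\,\mathrm{Id}$ tends to zero. So the system has a unique solution of finite norm, which is affine in $x$. Since $\|r_0\|\lesssim\zeta|x|$, the bounds \eqref{eq:zeta} and \eqref{eq:lowpass} give
\begin{equation}
\label{eq:r1}
\|r_1\|\lesssim\sum_ll|y_l|\lesssim e^{-2\tau^2}+e^{-c\tau^2}\zeta|x|\lesssim e^{-c\tau^2}\zeta(1+|x|).
\end{equation}
As $\Pi r_1=0$, we have $\|Tr_1\|\le ae^{-m\alpha/2}\|r_1\|$ and $e^{\tau^2/2}|\langle r_1,e_1\rangle|\le\|r_1\|(\sum_{k>m}b_k^2)^{1/2}$. Together with \eqref{eq:zeta} and \eqref{eq:r1}, this yields
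\begin{equation}
\label{eq:r1small}
\epsilon^{-1}\|Tr_1\|+e^{\tau^2/2}|\langle r_1,e_1\rangle|=o(1)(1+|x|).
\end{equation}

\subsubsection{The three remaining constraints}
Since $S\ge b_{k+2}^2$, Lemma~\ref{lem:hermite}~iii) gives $\epsilon b_k\to0$ for each fixed $k$. By \eqref{eq:u} and \eqref{eq:r1small}, the constraint with $j=1$, multiplied by $e^{\tau^2/2}$, thus takes the form
\begin{equation}
\label{eq:sys1}
1+x_1=o(1)(1+|x|).
\end{equation}
The functions $Tu$ have bounded norm, and each coordinate $\langle Tu,\chi_k\rangle=a\epsilon b_ke^{k\alpha/2}$ tends to zero. So $Tu\to0$ weakly. For every $v\in L^2(\R)$,
\[
\langle v,g\rangle=\langle Tv,\sqrt{g_s}\rangle,\qquad\langle v,(w^2+\sigma^2)g\rangle=\langle Tv,y^2\sqrt{g_s}\rangle.
\]
Applying this to $u$ and $r_1$, we find that the two moment constraints, divided by $\epsilon$, take the form
\begin{equation}
\label{eq:sys2}
\langle x_2\psi_0+x_3\psi_2,w^lg\rangle=o(1)(1+|x|),\qquad l=0,2.
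\end{equation}
The matrix on the left converges to an invertible matrix, because up to a change of basis it is the Gram matrix of $1$ and $w^2$ for a Gaussian weight. The right-hand sides of \eqref{eq:sys1} and \eqref{eq:sys2} are affine in $x$. The system therefore has a solution, and this solution tends to $(-1,0,0)$.

\subsubsection{The achieved rate}
By \eqref{eq:sup} and \eqref{eq:r1}, the series for $r$ and $r'$ converge uniformly, and $\|r\|_\infty+\|r'\|_\infty\lesssim(m+\tau)\zeta$. This is exponentially small in $\tau^2$, so Lemma~\ref{lem:input} supplies an input of power $\sP$. By \eqref{eq:T}, $|f_Y/g_s-1|\le\|r\|_\infty\to0$. Expanding the relative entropy in \eqref{eq:gap} to second order, we obtain
\begin{equation}
\label{eq:direct}
G_\Delta\le\bigl(\tfrac12+o(1)\bigr)\|Tr\|^2=(1+o(1))\frac{a^2}{2S}.
\end{equation}
If $\alpha_0<\alpha_*$, then $\delta=\alpha/2$, and the concentration of $k$ around $k_0$ shows that $S=(1+o(1))\sum_kb_k^2e^{k\alpha}$. Lemma~\ref{lem:hermite}~iii) then gives
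\begin{equation}
\label{eq:direct1}
G_\Delta\le(1+o(1))e^{-\Lambda}.
\end{equation}
If $\alpha_0\ge\alpha_*$, we use $1/S=\zeta^2e^{-m\alpha}\le e^{-k_0\alpha}$ and let $\delta\uparrow\delta_0$. By \eqref{eq:kappa2},
\begin{equation}
\label{eq:direct2}
\varliminf\frac1\Lambda\log\frac1{G_\Delta}\ge\kappa(\alpha_0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gap}: Converse}
\label{sub:converse}

\subsubsection{At or above the critical SNR}
Apply the variational inequality $D(f_Y\|g_s)\ge\E[v(Y)]-\log\int e^vg_s$ to $v(y)=-2e^{-\Lambda/2}\cos\tau y$. The first term vanishes by \eqref{eq:zero}, and $\int e^vg_s=1-e^{-\Lambda}+O(e^{-3\Lambda/2})$. Hence $G_\Delta\ge(1-o(1))e^{-\Lambda}$. With \eqref{eq:direct1} and \eqref{eq:direct2}, this proves the theorem for $\alpha_0\le\alpha_*$.

\subsubsection{Below the critical SNR}
Let $\alpha_0>\alpha_*$. Fix $\delta\in(\delta_0,\alpha_0/2)$, so that now $\delta F'(\delta)>F(\delta)$, and set
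\[
n\triangleq\lceil\Lambda F'(\delta)/4\rceil,\qquad\lambda\triangleq\beta^2-1>0,\qquad w_0\triangleq\frac{2\sqrt n\cosh\alpha}{\beta}.
\]
Let $\mathcal V$ be the span of $\psi_0/g,\dots,\psi_{2n}/g$. It consists of the products of $e^{-\lambda w^2/2}$ with real polynomials of degree at most $2n$. In particular, it contains the nonnegative function
\[
\Omega(w)\triangleq e^{-\lambda w^2/2}H_n(\beta w)^2,\qquad\text{for which}\quad\int\Omega g=1/\beta.
\]

\begin{lemma}
\label{lem:approx}
There is a $v\in\mathcal V$ such that
\[
|\cos\tau w-v(w)|\le e^{-(\frac12+c)\tau^2}\Omega(w)+\mathbf 1\{|w|>w_0\},\qquad w\in\R.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

Let $\eta\triangleq\|\sqrt{f_Y}-\sqrt{g_s}\|$, and recall that $D(f_Y\|g_s)\ge\eta^2$. We show that every input has $\eta>e^{-n\alpha}$. Suppose, to the contrary, that $\eta\le e^{-n\alpha}$.

By Lemma~\ref{lem:hermite}~i), $T^*\chi_k=ae^{-k\alpha/2}\psi_k$. Written out, this says
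\[
\int g_{\sigma^2}(y-w)\frac{\chi_k(y)}{\sqrt{g_s(y)}}\dd y=ae^{-k\alpha/2}\frac{\psi_k(w)}{g(w)}.
\]
Consequently,
\[
\mu_k\triangleq\int\frac{\psi_k}{g}(f_W-g)=\frac{e^{k\alpha/2}}{a}\int\frac{\chi_k}{\sqrt{g_s}}(f_Y-g_s).
\]
Write $f_Y-g_s=2\sqrt{g_s}(\sqrt{f_Y}-\sqrt{g_s})+(\sqrt{f_Y}-\sqrt{g_s})^2$. Using the Cauchy--Schwarz inequality for the first term and the pointwise bound on $\chi_k$ for the second, we obtain
\begin{equation}
\label{eq:mu}
|\mu_k|\lesssim e^{k\alpha/2}\eta+e^{k\alpha}\eta^2\lesssim e^{-(2n-k)\alpha/2},\qquad k\le2n.
\end{equation}
In particular, $\sum_{k\le2n}|\mu_k|\lesssim1$. Every $v\in\mathcal V$ satisfies
\begin{equation}
\label{eq:expand}
\int v\,(f_W-g)=\sum_{k\le2n}\langle vg,\psi_k\rangle\mu_k.
\end{equation}
Since the $\psi_k$ are uniformly bounded, the choice $v=\Omega$ gives $\int\Omega f_W\lesssim1$.

We also need a tail bound. The symmetry of $N$ and the inequality $f_Y\le2g_s+2(\sqrt{f_Y}-\sqrt{g_s})^2$ give
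\[
\Pr(|W|>w_0)\le2\Pr(|Y|>w_0)\lesssim e^{-w_0^2/(2s)}+\eta^2\le e^{-2n\sinh\alpha}+e^{-2n\alpha}\lesssim e^{-(\frac12+c)\tau^2}.
\]
The last step holds because $2n\alpha\ge\frac12\tau^2\alpha\tanh\alpha$ and $\alpha_0\tanh\alpha_0>1$. The same bound holds for the tail of $g$.

Now let $v$ be the function of Lemma~\ref{lem:approx}. Since $f_W\ge0$, the preceding bounds imply
\begin{equation}
\label{eq:L1}
\int|\cos\tau w-v(w)|\,\bigl(f_W(w)+g(w)\bigr)\dd w=o(e^{-\tau^2/2}).
\end{equation}
By \eqref{eq:zero} and \eqref{eq:L1}, the left-hand side of \eqref{eq:expand} equals $-e^{-\tau^2/2}(1+o(1))$. Also by \eqref{eq:L1}, $\langle vg,\psi_k\rangle=e^{-\tau^2/2}(b_k+o(1))$ uniformly in $k$. Hence
\[
\sum_{k\le2n}b_k\mu_k=-1+o(1).
\]
On the other hand, $|b_k|\lesssim e^{\Lambda F(\delta)/2-k\delta}$ by Lemma~\ref{lem:hermite}~ii). With \eqref{eq:mu} and $\delta<\alpha_0/2$, this gives
\[
\sum_{k\le2n}|b_k\mu_k|\lesssim e^{\Lambda F(\delta)/2-2n\delta}\le e^{\Lambda(F(\delta)-\delta F'(\delta))/2}\to0,
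\]
a contradiction. Thus $G_\Delta\ge e^{-2n\alpha}$ by \eqref{eq:gap}. Letting $\delta\downarrow\delta_0$ and using \eqref{eq:kappa2} gives $\varlimsup\Lambda^{-1}\log(1/G_\Delta)\le\kappa(\alpha_0)$. Together with \eqref{eq:direct2}, this completes the proof of Theorem~\ref{thm:gap}.

\section{The Price of the Dither}
\label{sec:price}
We next compare the dithered and the undithered channel. The size of $L_\Delta$, and even its sign, depend on the peak constraint.

\subsection{Main Results}

\begin{theorem}
\label{thm:price}
Fix $\sP>\sigma^2$ and let $\sA=\infty$. Then, as $\Delta\downarrow0$,
\begin{equation}
L_\Delta(\sP)=\left(\frac{2\sP}{\sP+\sigma^2}+o(1)\right)e^{-2\pi^2\sigma^2/\Delta^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{sub:sums} and~\ref{sub:price}.
\end{proof}

The constant has two sources. Without dither, the transmitter can aim at the midpoints of the cells. This lowers the conditional entropy of the output by about $2e^{-2\pi^2\sigma^2/\Delta^2}$. It also lowers the output power, which takes back a fraction $\sigma^2/(\sP+\sigma^2)$ of that gain.

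For a finite peak-to-average-power ratio $\sK\triangleq\sA^2/\sP$, the difference can be much larger and of either sign.

\begin{theorem}
\label{thm:peak}
For every $\sK\in[1,3)$ there is a $\gamma_{\sK}>0$ with the following property. Fix $0<\sP/\sigma^2<\gamma_{\sK}$, and let $\sA=\sqrt{\sK\sP}$ and $\vartheta\triangleq(\sK-1)e^{\sA^2/(2\sigma^2)}$. Then there are $B>0$ and $\phi\in\R$, independent of $\Delta$, such that as $\Delta\downarrow0$:
\begin{enumerate}
\item[i)] If $\sK<2$, then $\vartheta<1$ and
\[
L_\Delta(\sP,\sA)=(B+o(1))\,\Delta^2\exp\left(-\frac{2\pi\sigma^2\arccos(-\vartheta)}{\sA\Delta}\right).
\]
\item[ii)] If $\sK\ge2$, then $\vartheta>1$ and
\[
L_\Delta(\sP,\sA)=B\Delta^2\exp\left(-\frac{2\pi^2\sigma^2}{\sA\Delta}\right)\left[\cos\left(\frac{2\pi\sigma^2\arcosh\vartheta}{\sA\Delta}+\phi\right)+o(1)\right].
\]
In particular, there are arbitrarily small $\Delta$ for which the dither strictly increases capacity.
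\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sub:sums} and~\ref{sub:peak}.
\end{proof}

Part~ii) concerns the quantizer of \cite{koch}, which has a threshold at the origin. The dithered mutual information is an average over the offsets of the quantizer, so the dither never beats the best offset.

\subsection{Sums over the Quantizer Cells}
\label{sub:sums}
For a Schwartz function $u$, write $\hat u(\nu)\triangleq\int u(z)e^{\ii\nu z}\dd z$. Poisson's formula states that
\begin{equation}
\label{eq:poisson}
\Delta\sum_{y\in\cY}u(y-x)=\sum_{j\in\Z}(-1)^je^{\ii j\tau x}\hat u(j\tau).
\end{equation}

\begin{lemma}
\label{lem:sums}
Let $q\triangleq e^{-\sigma^2\tau^2/2}$. Uniformly in $x\in\R$,
\begin{align}
\Delta\sum_{y\in\cY}y^2f_Z(y-x)&=x^2+\sigma^2+\frac{\Delta^2}{12}+4\sigma^2q\cos\tau x+o(q)(1+|x|),\label{eq:sum1}\\
\Delta\sum_{y\in\cY}f_Z(y-x)\log f_Z(y-x)&=-h(Z)-2q\cos\tau x+o(q).\label{eq:sum2}
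\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sums}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}
\label{sub:price}
We use the scaling of Section~\ref{sub:prelim}, in which $s-\sigma^2=1$. The hypothesis says that $\sigma^2$ tends to a limit smaller than one, and the claim is that $L_\Delta(\sP)=2q/s+o(q)$. Theorem~\ref{thm:gap} gives $G_\Delta=o(q)$, so it remains to show that
\begin{equation}
\label{eq:goal}
\Cu(\sP)=\bar C_\Delta+2q/s+o(q).
\end{equation}
By \eqref{eq:undithered} and Lemma~\ref{lem:sums}, uniformly over inputs of bounded power,
\begin{equation}
\label{eq:Iu}
I(X;\hat Y)=\bar C_\Delta+\frac{\E[X^2]-\sP}{2s}-\frac{2q}{s}\E[\cos\tau X]-J+o(q),\qquad
J\triangleq\Delta\sum_{y\in\cY}f_Y(y)\log\frac{f_Y(y)}{g_s(y)}.
\end{equation}
By \eqref{eq:poisson}, $\Delta\sum_{\cY}g_s=1+O(e^{-\Lambda/2})=1+o(q)$. The log-sum inequality thus gives $J\ge-o(q)$, which proves the upper bound in \eqref{eq:goal}.

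For the lower bound, let $X$ take values in $\cY$, so that $\cos\tau X=-1$, with
\[
\Pr(X=x)=\frac{\Delta^2}{\Upsilon}\sum_{l\in\Delta\Z,\;l>x}l\,g(l),\qquad\Upsilon\triangleq\Delta\sum_{l\in\Delta\Z}l^2g(l).
\]
Since $l\,g(l)$ is odd, the condition $l>x$ may be replaced by $l>|x|$. These numbers are therefore positive, and they sum to one. (The law of $X+U$ is the zero-bias transform \cite{goldstein} of a discrete Gaussian.) Interchanging sums and applying Poisson's formula, we find that $\Upsilon=1+O(\tau^2e^{-\tau^2/2})$ and
\[
\E[X^2]=\frac\Delta\Upsilon\sum_{l\in\Delta\Z}\left(\frac{l^4}3-\frac{l^2\Delta^2}{12}\right)g(l)=\sP+O(\tau^4e^{-\tau^2/2})=\sP+o(q).
\]
The pdf of $W$ is $(\Delta/\Upsilon)\sum_{l>w}l\,g(l)$. Convolving with $g_{\sigma^2}$ gives
\[
\Upsilon f_Y(y)=\int_y^\infty g_s(t)\,\Delta\sum_{l\in\Delta\Z}l\,g_{\sigma^2/s}(l-t/s)\dd t
=\int_y^\infty g_s(t)\left[\frac ts+O\bigl((|t|+\tau)e^{-\sigma^2\tau^2/(2s)}\bigr)\right]\dd t,
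\]
again by Poisson's formula. For $y\ge0$, and by symmetry for all $y$, it follows that
\[
f_Y(y)=g_s(y)\bigl[1+O(\tau e^{-\sigma^2\tau^2/(2s)})\bigr].
\]
Using $\log t\le t-1$, and recalling that the limit of $s$ is smaller than two, we obtain
\[
J\le\Delta\sum_{\cY}\frac{(f_Y-g_s)^2}{g_s}+1-\Delta\sum_{\cY}g_s=O(\tau^2e^{-\sigma^2\tau^2/s})+o(q)=o(q).
\]
By \eqref{eq:Iu}, the rate $\bar C_\Delta+2q/s-o(q)$ is thus achievable with power $\sP+o(q)$. Since $\Cu$ is concave and nonnegative, $\Cu(\sP)\ge(\sP/\sP')\Cu(\sP')$ for $\sP'\ge\sP$. Removing any excess power therefore costs only $o(q)$. This proves \eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:peak}}
\label{sub:peak}
Here we scale so that $\sigma=1$. Let $X_*$ equal $\pm\sA$ with probability $1/(2\sK)$ each, and $0$ otherwise. Denote the pdf of $X_*+Z$ by $p_\Delta$. The pdf of $X_*+N$ is
\[
p_0(y)=\sK^{-1}e^{-\sA^2/2}g(y)\,(\vartheta+\cosh\sA y).
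\]

\subsubsection{Optimality of $X_*$ for both channels}
We use a convexity argument in the spirit of \cite{raginsky}. Let $d(x)$ be the relative entropy between the output law given $X=x$ and the output law induced by $X_*$. For the unquantized channel,
\[
d(x)=\tfrac12x^2-\E[\ell(\sA(x+N))]+\text{const},\qquad\ell(t)\triangleq\log(\vartheta+\cosh t).
\]
The derivatives of $\ell$ are cumulants of a random variable with values in $\{0,\pm1\}$, so each is bounded uniformly in $t$ and $\vartheta$. At $\vartheta=\sK-1$ we have $\ell^{(4)}(0)=(\sK-3)/\sK^2<0$. By bounded convergence, $d''>0$ and $d^{(4)}>0$ on $[-\sA,\sA]$ if $\sA$ is small enough. We choose $\gamma_{\sK}$ so that this holds, and so that $\vartheta<1$ if $\sK<2$.

For the dithered channel, $d(x)$ is the integral over $y$ of $f_Z(y-x)\log(f_Z(y-x)/p_\Delta(y))$. For the undithered channel, it is the Riemann sum of the same function over $\cY$. We have
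\begin{equation}
\label{eq:mgf}
f_Z(z)=g(z)\,\E\bigl[e^{zU-U^2/2}\bigr],\qquad p_\Delta(y)=g(y)\,\E\bigl[e^{y(X_*+U)-(X_*+U)^2/2}\bigr].
\end{equation}
Hence, for $|x|\le\sA$, this function and its first four $x$-derivatives are $O(e^{-y^2/8})$ and converge locally uniformly to their unquantized counterparts. So, for small $\Delta$, both channels have $d''>0$ and $d^{(4)}>0$ on $[-\sA,\sA]$.

As $d$ is even, $d'(x)/x$ is then positive and increasing on $(0,\sA]$. In other words, $d$ is an increasing convex function of $x^2$. For every admissible input, the mutual information is therefore at most
\[
\E[d(X)]\le d(0)+\bigl(d(\sA)-d(0)\bigr)/\sK=\E[d(X_*)],
\]
and $X_*$ attains this value. So $X_*$ achieves both capacities. With $u\triangleq p_\Delta\log p_\Delta$, \eqref{eq:poisson} and \eqref{eq:sum2} now give
\begin{equation}
\label{eq:Lsum}
L_\Delta(\sP,\sA)=\int u-\Delta\sum_{y\in\cY}u(y)+O(q)=2\sum_{j\ge1}(-1)^{j+1}\hat u(j\tau)+O(e^{-\tau^2/2}).
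\end{equation}

\subsubsection{The Fourier coefficients}
Let $\mathcal Z$ be the set of zeros of $p_0$ with the smallest positive imaginary part, and call that imaginary part $y_0$. These zeros are simple, and
\[
\mathcal Z=\begin{cases}\{\ii\arccos(-\vartheta)/\sA\},&\vartheta<1,\\ \{(\pm\arcosh\vartheta+\ii\pi)/\sA\},&\vartheta>1.\end{cases}
\]
Choose $y_1>y_0$ such that $p_0$ has no other zeros in the strip $0\le\im y\le y_1$.

In this strip, $|p_\Delta/g|\ge c$ whenever $|\re y|$ exceeds a constant that does not depend on $\Delta$. Indeed, for $\re y>0$, the event $X_*=\sA$ contributes to the second expectation in \eqref{eq:mgf} a term of modulus at least $ce^{(\sA-\Delta/2)\re y}$, since the phase varies by at most $y_1\Delta$. The other events contribute at most $e^{(\Delta/2)\re y}$. The case $\re y<0$ is symmetric.

On compact sets, $p_\Delta=p_0+O(\Delta^2)$. By Rouch\'e's theorem, the zeros of $p_\Delta$ in the strip are thus simple and of the form $z_\Delta=z+O(\Delta^2)$, one for each $z\in\mathcal Z$. Moreover, $|p_\Delta'/p_\Delta|\le e^{O(1+|y|)}$ on the line $\im y=y_1$ and in the remote parts of the strip.

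For $\nu=j\tau$ with $j\ge1$, we have $\hat p_\Delta(\nu)=0$. So $p_\Delta(y)e^{\ii\nu y}$ has the entire antiderivative
\[
R_\nu(y)\triangleq\int_{-\infty}^0p_\Delta(y+t)e^{\ii\nu(y+t)}\dd t=-\int_0^\infty p_\Delta(y+t)e^{\ii\nu(y+t)}\dd t,
\]
which is $O(e^{-\nu\im y-(\re y)^2/4})$ in the strip. Integration by parts and the residue theorem give
\[
\hat u(\nu)=-\int R_\nu\frac{p_\Delta'}{p_\Delta}=-2\pi\ii\sum_{z\in\mathcal Z}R_\nu(z_\Delta)+O(e^{-\nu y_1}).
\]
Since $p_\Delta(z_\Delta)=0$, repeated integration by parts gives $R_\nu(z_\Delta)=\nu^{-2}e^{\ii\nu z_\Delta}[p_\Delta'(z_\Delta)+O(1/\nu)]$. The terms with $j\ge2$ in \eqref{eq:Lsum} are therefore negligible, and
\[
L_\Delta(\sP,\sA)=\frac{\Delta^2}{\pi}e^{-\tau y_0}\left[\sum_{z\in\mathcal Z}-\ii\,p_0'(z)e^{\ii\tau\re z}+o(1)\right].
\]
If $\vartheta<1$, the sum is the positive number $\sK^{-1}e^{-\sA^2/2}g(\ii y_0)\,\sA\sin(\sA y_0)$. If $\vartheta>1$, it consists of two nonzero terms that are complex conjugates. This proves Parts~i) and~ii).

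\section{Conclusion}
\label{sec:conclusion}
Without a peak constraint, the high-resolution limit of \cite{koch} can be sharpened to an approximation, $\bar C_\Delta$, whose error is exponentially small in $1/\Delta^2$. Theorem~\ref{thm:gap} gives the exponent of this error at every SNR. Above 0~dB, the same approximation serves for the undithered channel, with the larger error given by Theorem~\ref{thm:price}. In the peak-limited setting of Theorem~\ref{thm:peak}, the two capacities differ by more, and the complex zeros of the output pdf decide which of them is larger.

All results hold for fixed powers, and we do not claim uniformity as $\sP\downarrow0$. We have not determined the subexponential factor of $G_\Delta$ at or below the critical SNR. Nor have we determined the price of the dither outside the ranges of Theorems~\ref{thm:price} and~\ref{thm:peak}.

\appendix

\section{Proof of Lemma~\ref{lem:hermite}}
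\label{app:hermite}
Mehler's formula \cite[Ch.~18]{dlmf} states that, for $-1<t<1$,
\begin{equation}
\label{eq:mehler}
\sum_kt^k\varphi_k(x)\varphi_k(x')=\frac1{\sqrt{2\pi(1-t^2)}}\exp\left(-\frac{(1+t^2)(x^2+x'^2)-4txx'}{4(1-t^2)}\right).
\end{equation}

\emph{Part i).} The kernel in \eqref{eq:T} is a constant multiple of
\[
\exp\left(-\frac{sw^2}{2(s-1)}+\frac{yw}{s-1}-\frac{(s+1)y^2}{4s(s-1)}\right).
\]
This is the exponential in \eqref{eq:mehler} for $t=e^{-\alpha/2}$, $x=\sqrt2\beta w$, and $x'=\omega y$, where $\omega^{-2}\triangleq s\tanh(\alpha/2)$. With $\chi_k(y)\triangleq\sqrt\omega\,\varphi_k(\omega y)$, the kernel thus equals $a\sum_ke^{-k\alpha/2}\chi_k(y)\psi_k(w)$ for some $a>0$. Integrating its square over $w$, and using the second form in \eqref{eq:T}, gives
\[
a^2\sum_ke^{-k\alpha}\chi_k(y)^2=\|g_{\sigma^2/s}\|^2g_s(y).
\]
This implies the bound on $\chi_k$.

\emph{Part ii).} We use the generating function $\sum_kH_k(x)z^k/\sqrt{k!}=e^{xz-z^2/2}$ and the identity $1+\beta^2=e^\alpha/\sinh\alpha$. A Gaussian integration gives, for some $a_1>0$ that depends continuously on $\alpha$ alone,
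\[
\sum_k\frac{z^k}{\sqrt{k!}}\int g(w)e^{\ii\nu w}\psi_k(w)\dd w
=a_1\exp\left(-\tfrac12\nu^2e^{-\alpha}\sinh\alpha+\ii\nu\sqrt{\sinh2\alpha}\,e^{-\alpha}z+\tfrac12e^{-2\alpha}z^2\right).
\]
Comparing coefficients, we obtain for even $k$ and $\nu=j\tau$
\begin{equation}
\label{eq:coeff}
\langle e_j,\psi_k\rangle=a_1e^{-\frac12\nu^2e^{-\alpha}\sinh\alpha}\,(\ii e^{-\alpha})^kH_k\bigl(\nu\sqrt{\sinh2\alpha}\bigr).
\end{equation}
For odd $k$ the inner product vanishes by parity. Averaging \eqref{eq:mehler} over $\pm t$ shows that, for $0<t<1$, the sum $\sum_{k\text{ even}}t^kH_k(x)^2$ lies between $\frac12$ and $1$ times $(1-t^2)^{-1/2}e^{tx^2/(1+t)}$. Take $t=e^{-2(\alpha-\delta)}$. The claim follows because
\[
\frac{\sinh2\alpha}{1+e^{2(\alpha-\delta)}}-e^{-\alpha}\sinh\alpha=\frac{\sinh\alpha\,\sinh\delta}{\cosh(\alpha-\delta)}=sF(\delta)-1.
\]

\emph{Part iii).} The first two statements follow from parity and \eqref{eq:coeff}. For the third, let $v(y)\triangleq\sqrt{g_s(y)}\cos\tau y$. Then $T^*v=e^{-\sigma^2\tau^2/2}e_1$, so $b_ke^{k\alpha/2}=ae^{\Lambda/2}\langle v,\chi_k\rangle$. Parseval's identity and $\|v\|^2=(1+e^{-2\Lambda})/2$ complete the proof.

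\section{Proof of Lemma~\ref{lem:approx}}
\label{app:approx}
In the variable $z=\beta w/\sqrt n$, let
\[
E(z)\triangleq e^{\lambda w^2/2+\ii\tau w}=\exp\left(n\left[\tfrac12(1-\tanh\alpha)z^2+\ii t_nz\right]\right),\qquad
\Theta(z)\triangleq H_n(\sqrt n z)^2,
\]
where $t_n\triangleq\tau/(\beta\sqrt n)$. We interpolate $E$ at the zeros of $\Theta$. In limiting expressions, $\alpha$ stands for $\alpha_0$. By the choice of $n$,
\[
t_n\to t\triangleq\frac{2\cosh(\alpha-\delta)}{\cosh\alpha},\qquad\frac{\tau^2}{2n}\to\frac{t^2}{2\tanh\alpha}.
\]

The zeros of $H_n(\sqrt nz)$ lie in $[-2,2]$, and their empirical distribution converges weakly to the semicircle law on this interval; see, e.g., \cite{kornyik}. At $z=2\cosh(x+\ii y)$ with $x>0$, the integral of $\log|z-\cdot|$ against this law is $x+\frac12e^{-2x}\cos2y$. The leading coefficient of $\Theta$ is $n^n/n!$. Hence, uniformly on compact sets that avoid $[-2,2]$,
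\[
\frac1n\log\left|\frac{E(z)}{\Theta(z)}\right|\to\Phi(x,y)\triangleq-\tanh\alpha-2x-\frac{\sinh(\alpha-2x)}{\cosh\alpha}\cos2y-2t\sinh x\,\sin y.
\]
On the ellipse $x=\delta$, both $y$-dependent terms are largest at $y=-\pi/2$, because $\delta<\alpha/2$. Since $t\sinh\delta=(\sinh\alpha-\sinh(\alpha-2\delta))/\cosh\alpha$, the maximum is $t\sinh\delta-2\delta$. It satisfies
\[
t\sinh\delta-2\delta+\frac{t^2}{2\tanh\alpha}=2\left(\frac{F(\delta)}{F'(\delta)}-\delta\right)<0.
\]
On the real axis, where $y\in\{0,\pi\}$, we have $\partial\Phi/\partial x=-2+2\cosh(\alpha-2x)/\cosh\alpha\le0$ for $0<x\le\alpha$. By continuity, there is thus a fixed $\delta'>\delta$ such that
\begin{equation}
\label{eq:ratio}
|E(z)|\le e^{-(\frac12+c)\tau^2}|\Theta(z)|
\end{equation}
holds on the ellipses $x=\delta$ and $x=\delta'$, and for real $z$ with $2\cosh\delta\le|z|\le2\cosh\alpha$.

Let $\Gamma$ be either ellipse, positively oriented, and define Hermite's interpolation polynomial
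\[
p(z)\triangleq\frac1{2\pi\ii}\oint_\Gamma\frac{E(\xi)}{\Theta(\xi)}\,\frac{\Theta(\xi)-\Theta(z)}{\xi-z}\dd\xi.
\]
It has degree less than $2n$ and does not depend on which ellipse is used. For $z\notin\Gamma$, Cauchy's formula gives
\[
E(z)\,\mathbf 1\{z\text{ inside }\Gamma\}-p(z)=\frac{\Theta(z)}{2\pi\ii}\oint_\Gamma\frac{E(\xi)}{\Theta(\xi)(\xi-z)}\dd\xi.
\]
Every real $z$ is at distance at least $c$ from one of the two ellipses. We use that ellipse and apply \eqref{eq:ratio}, both under the integral and on the real segments. After decreasing $c$, this yields
\[
|E(z)-p(z)|\le e^{-(\frac12+c)\tau^2}\Theta(z)+|E(z)|\,\mathbf 1\{|z|>2\cosh\alpha\},\qquad z\in\R.
\]
Dividing by $|E(z)|=e^{\lambda w^2/2}$ proves the lemma with $v(w)=e^{-\lambda w^2/2}\re p(\beta w/\sqrt n)$.

\section{Proof of Lemma~\ref{lem:sums}}
\label{app:sums}
By scaling we may take $\sigma=1$. Then $\hat f_Z(\nu)=e^{-\nu^2/2}\sin(\nu\Delta/2)/(\nu\Delta/2)$. At $\nu=j\tau\ne0$,
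\begin{equation}
\label{eq:derivs}
\hat f_Z(\nu)=0,\qquad\hat f_Z'(\nu)=(-1)^jq^{j^2}/\nu,\qquad-\hat f_Z''(\nu)=2(-1)^jq^{j^2}(1+\nu^{-2}).
\end{equation}
Applying \eqref{eq:poisson} to $(x+z)^2f_Z(z)$ gives \eqref{eq:sum1}.

For \eqref{eq:sum2}, write $f_Z=g\Psi$ with $\Psi(z)\triangleq\E[e^{zU-U^2/2}]$. By \eqref{eq:derivs}, the terms with $j\neq0$ in \eqref{eq:poisson} for $f_Z\log g$ add up to $-2q\cos\tau x+o(q)$. It remains to show that those for $f_Z\log\Psi$ add up to $o(q)$.

We claim that $\Psi(t+\ii\nu)\notin(-\infty,0]$ for $t\in\R$ and $0\le\nu<\tau$. This number is the integral over $[-\Delta/2,\Delta/2]$ of $e^{\ii\nu u}$ against a positive log-concave weight. The superlevel sets of the weight are nested intervals, one of which is the whole interval. Each has length less than $2\pi/\nu$, so the integral of $e^{\ii\nu u}$ over it is a positive multiple of $e^{\ii\nu u_0}$, where $u_0$ is its midpoint. Any two of the midpoints differ by at most $\Delta/2$. The phases therefore lie in an interval that contains zero and is shorter than $\pi$, which proves the claim.

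The principal branch of $\log\Psi$ is thus analytic in this strip, and $|\log\Psi|\le\pi+\bigl|\log|\Psi|\bigr|$. For $j\ge1$, shift the path of integration to $\im z=\nu$ and let $\nu\uparrow\tau$. This gives
\[
\left|\int g(z)\Psi(z)\log\Psi(z)\,e^{\ii j\tau z}\dd z\right|\le q^{2j-1}\int g(t)\,|\Psi(t+\ii\tau)|\,\Bigl(\pi+\bigl|\log|\Psi(t+\ii\tau)|\bigr|\Bigr)\dd t.
\]
Now $\Psi(t+\ii\tau)=\E[e^{\ii\tau U}(e^{tU-U^2/2}-1)]$ tends to zero for each $t$, and its modulus is at most $e^{|t|\Delta/2}$. By dominated convergence, the integral on the right tends to zero. The terms with $j\le-1$ are complex conjugates of those with $j\ge1$. Summing over $j$ proves \eqref{eq:sum2}.

\begin{thebibliography}{99}
\bibitem{singh} J.~Singh, O.~Dabeer, and U.~Madhow, ``On the limits of communication with low-precision analog-to-digital conversion at the receiver,'' \emph{IEEE Trans. Commun.}, vol.~57, no.~12, 2009.
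\bibitem{kochlapidoth} T.~Koch and A.~Lapidoth, ``At low SNR, asymmetric quantizers are better,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013.
\bibitem{zamirfeder} R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.
\bibitem{koch} T.~Koch, ``On the capacity of the dither-quantized Gaussian channel,'' arXiv:1401.6787, 2014.
\bibitem{atrsaei} H.~Atrsaei, M.~Sarkiss, and M.~Wigger, ``Channel capacity under the subtractive dithered quantization model,'' arXiv:2606.28842, 2026.
\bibitem{shannon} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, 1948.
\bibitem{ihara} S.~Ihara, ``On the capacity of channels with additive non-Gaussian noise,'' \emph{Inform. Control}, vol.~37, no.~1, 1978.
\bibitem{zhang} Y.~Zhang, ``Capacity of uniform noise channels under average input power constraints,'' arXiv:2607.14352, 2026.
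\bibitem{wuverdu} Y.~Wu and S.~Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proc. 48th Allerton Conf.}, 2010.
\bibitem{mawuyang} Y.~Ma, Y.~Wu, and P.~Yang, ``On the best approximation by finite Gaussian mixtures,'' arXiv:2404.08913, 2024.
\bibitem{sripad} A.~B. Sripad and D.~L. Snyder, ``A necessary and sufficient condition for quantization errors to be uniform and white,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~25, no.~5, 1977.
\bibitem{trefethen} L.~N. Trefethen and J.~A.~C. Weideman, ``The exponentially convergent trapezoidal rule,'' \emph{SIAM Rev.}, vol.~56, no.~3, 2014.
\bibitem{dlmf} F.~W.~J. Olver \emph{et al.}, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge Univ. Press, 2010.
\bibitem{goldstein} L.~Goldstein and G.~Reinert, ``Stein's method and the zero bias transformation with application to simple random sampling,'' \emph{Ann. Appl. Probab.}, vol.~7, no.~4, 1997.
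\bibitem{raginsky} M.~Raginsky, ``On the information capacity of Gaussian channels under small peak power constraints,'' in \emph{Proc. 46th Allerton Conf.}, 2008.
\bibitem{kornyik} M.~Kornyik and G.~Michaletzky, ``Wigner matrices, the moments of roots of Hermite polynomials and the semicircle law,'' \emph{J. Approx. Theory}, vol.~211, 2016.
\end{thebibliography}

\end{document}
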